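\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Asymptotically shortest single-row conditioners\\ for weak i.i.d.\ sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine asymptotically how many i.i.d.\ symbols a fixed linear form over $\F_q$, $q=p^m$, must read to turn every source of min-entropy at least $\ln K$, with $K\geq2$ an integer, into one nearly uniform symbol. As the entropy deficiency $\Delta=\ln(q/K)$ grows, the answer for $\ell_1$ error $\exp(-\Delta^\sigma)$, with $\sigma\in[0,1)$ fixed, is $(1+o(1))\Delta/\min\{\ln K,\ln p,\frac{1-\sigma}{2}\ln\Delta\}$, uniformly in the field and in $K$. The lower bound applies to the minimum distance of a code of any dimension, and random coefficients attain it. For this task the complete weight enumerator bound of Tomasi, Meneghetti and Sala certifies a length within a factor $2+o(1)$ of the optimum, whereas any bound that uses only the Hamming weights of the code needs length $\Omega(e^{2\Delta})$.
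\end{abstract}

\end{frontmatter}

\section{Introduction}

The aim of this paper is to find how short a generator matrix can be if it is to condition an entropy source, in the sense of \cite{NIST}, of which we know only that its outputs are i.i.d.\ and have at least a given min-entropy. The matrix is fixed once and must work for every such source, including sources that depend on the matrix.

Bounds for binary codes applied to biased bits were given in \cite{Lacharme,ZB}. Tomasi, Meneghetti and Sala \cite[Section 5]{TMS} carried them to larger fields, obtaining one bound in terms of the Hamming weight distribution and a finer one, for i.i.d.\ symbols, in terms of the complete weight enumerator. They remarked that the minimum distance may give a poor estimate over a large alphabet, but did not quantify what the finer bound gains. For one source fixed in advance, the leftover hash lemma \cite{ILL} shows that a random matrix works as soon as the input has enough entropy; it says nothing about all sources at once. The closest result we know that is uniform in the source is due to Dodis, Guo, Stephens-Davidowitz and Xie \cite{DGSX}. For $m$-bit i.i.d.\ samples with $h$ bits of min-entropy, they show that $\tilde O(m^2(h+1)/h^2)$ samples suffice when the coefficients are the powers of any binary matrix without non-trivial invariant subspaces. Over prime fields our question concerns sums of many dilates of one set; the size of a sum of two dilates is studied in \cite{Fiz,CL}.

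We consider symbols in $\F_q$, $q=p^m$, that take no value with probability above $1/K$, for an integer $K\geq2$, and we write $\Delta=\ln(q/K)$. For fixed $\sigma\in[0,1)$ and $\Delta\to\infty$, we prove that the shortest single row whose output is always within $\exp(-\Delta^\sigma)$ of uniform, in $\ell_1$ distance, has length
\begin{align}\label{eqn_main}
(1+o(1))\,\frac{\Delta}{\gamma_\sigma}\,,\qquad
\gamma_\sigma=\min\left\{\ln K,\ \ln p,\ \frac{1-\sigma}{2}\ln\Delta\right\}.
\end{align}
Over $\F_{2^m}$, with $K=2^h$, this is $(1+o(1))(m-h)$. For bounded $h$ it is linear in $m$ where the bound of \cite{DGSX} is quadratic, though our coefficients are random and are not powers of one matrix. Over a prime field, with $K\geq\sqrt\Delta$, there is a sharp transition at length $2\Delta/\ln\Delta$. Section \ref{sec_TVD} fixes the notation and Section \ref{sec_lower} proves the lower bound, which is the elementary half. The main work is in Section \ref{sec_eigenvalues}, where we count the large eigenvalues of the output for all sources simultaneously. Section \ref{sec_upper} deduces \eqref{eqn_main} and its consequences for the bounds of \cite{TMS}, and Section \ref{sec_nonlinear} compares with non-linear maps.

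\section{Total variation distance and the spectrum of a weak source}
\label{sec_TVD}

Let $\chi(x)=\omega_p^{\Tr x}$, where $\omega_p=e^{2\pi\mathrm{i}/p}$ and $\Tr$ is the trace from $\F_q$ to $\F_p$. Let $X(1),\ldots,X(n)\in\F_q$ be i.i.d.\ with mass function $\mu$ and eigenvalues
\begin{align*}
\lambda(t)=\sum_{x\in\F_q}\mu(x)\chi(tx)\,,\qquad t\in\F_q\,.
\end{align*}
Let $G$ be a generator matrix of an $(n,k,d)$ linear code $C$ over $\F_q$ and put $Y=GX$. As in \cite{TMS}, we write $\delta_Y=\|\mu_Y-\mu_U\|_1$ for twice the total variation distance of $Y$ from the uniform variable $U\in(\F_q)^k$.

\begin{definition}
For an integer $2\leq K\leq q$, let $\M$ be the set of mass functions on $\F_q$ with $\max_x\mu(x)\leq1/K$, and let $\delta(G)=\sup_{\mu\in\M}\delta_Y$. For $\sigma\in[0,1)$, let $N_\sigma$ be the least $n$ for which some $1\times n$ matrix has $\delta(G)\leq\exp(-\Delta^\sigma)$.
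\end{definition}

By Parseval's identity, every $\mu\in\M$ satisfies
\begin{align}\label{eqn_Parseval}
\sum_{t\in\F_q}|\lambda(t)|^2=q\sum_x\mu(x)^2\leq\frac qK=e^\Delta\,.
\end{align}
The next lemma is standard, and its upper bound is implicit in \cite{TMS}.

\begin{lemma}\label{lemma_sandwich}
For every mass function $\mu$,
\begin{align}\label{eqn_sandwich}
\max_{\mathbf c\in C\setminus\mathbf 0}\ \prod_{j=1}^n|\lambda(c_j)|
\ \leq\ \delta_Y\ \leq\
\Bigg(\sum_{\mathbf c\in C\setminus\mathbf 0}\ \prod_{j=1}^n|\lambda(c_j)|^2\Bigg)^{1/2}.
\end{align}
\end{lemma}
\begin{proof}
For $\mathbf b\neq\mathbf 0$ and $\mathbf c^T=\mathbf b^TG$, independence gives
\begin{align*}
\sum_{\mathbf y}\big(\mu_Y(\mathbf y)-q^{-k}\big)\chi(\mathbf b\cdot\mathbf y)=\prod_j\lambda(c_j)\,.
\end{align*}
The first inequality follows from the triangle inequality, and the second from Cauchy--Schwarz and Parseval.
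\end{proof}

The sum in \eqref{eqn_sandwich} is an evaluation of the complete weight enumerator of $C$, with the zero word left out. The complete weight enumerator bound of \cite{TMS}, read with absolute values, is its $\ell_1$ counterpart
\begin{align}\label{eqn_TMS}
\delta_Y\leq\sum_{\mathbf c\in C\setminus\mathbf 0}\ \prod_{j=1}^n|\lambda(c_j)|\,.
\end{align}

\section{Lower bound on generator matrices as extractors}
\label{sec_lower}

Each of the three terms of $\gamma_\sigma$ comes from a familiar kind of source: a set of $K$ points, a subspace, and a Bohr set. The last is produced by the usual pigeonhole argument \cite[Chapter 4]{TV}.

\begin{lemma}\label{lemma_Bohr}
Let $t_1,\ldots,t_l\in\F_q$, and let $B\geq4$ be an integer with $B^l\leq e^\Delta$. There is a $\mu\in\M$ such that, for each $j$, the values $\chi(t_jx)$ on the support of $\mu$ lie in one arc of angle $2\pi/B$. For this source $|\lambda(t_j)|\geq\exp(-\pi^2/B^2)$ for each $j$.
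\end{lemma}
\begin{proof}
Divide the unit circle into $B$ equal arcs and classify $x\in\F_q$ by the arcs containing $\chi(t_1x),\ldots,\chi(t_lx)$. Some class has at least $q/B^l\geq K$ elements; let $\mu$ be uniform on it. Projecting on the midpoint of an arc gives $|\lambda(t_j)|\geq\cos(\pi/B)$, and $\cos y\geq e^{-y^2}$ for $|y|\leq1$.
\end{proof}

\begin{theorem}\label{thm_lower}
Let $\Delta\geq1$, $\sigma\in[0,1)$ and $B=\lceil4\Delta^{(1-\sigma)/2}\rceil$. If $G$ generates an $(n,k,d)$ code and $\delta(G)\leq\exp(-\Delta^\sigma)$, then
\begin{align*}
d>\frac{\Delta}{\ln\min\{K,p,B\}}\,.
\end{align*}
\end{theorem}
\begin{proof}
Let $\mathbf c^T=\mathbf b^TG$ have weight $d$. We show that each of the following three cases contradicts the hypothesis.

If $K^d\leq e^\Delta$, let $\mu$ be uniform on $K$ points. Then $\mathbf b\cdot Y$ takes at most $K^d\leq q/2$ values, while $\mathbf b\cdot U$ is uniform, so $\delta_Y\geq1$.

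If $p^d\leq e^\Delta$, let $\mu$ be uniform on $\{x:\Tr(c_jx)=0\text{ for all }j\}$, which has at least $q/p^d\geq K$ elements. Then every $\lambda(c_j)$ equals $1$, so $\delta_Y\geq1$ by Lemma \ref{lemma_sandwich}.

If $B^d\leq e^\Delta$, then $d\leq\Delta$. Applying Lemma \ref{lemma_Bohr} to the non-zero entries of $\mathbf c$ gives $\delta_Y\geq\exp(-\pi^2d/B^2)\geq\exp(-\pi^2\Delta^\sigma/16)>\exp(-\Delta^\sigma)$.
\end{proof}

If the entries of the word are all equal, one constraint on the source serves for all of them. This makes the Hamming weights alone much less informative.

\begin{corollary}\label{cor_Hamming}
Let $\Delta\geq2$ and $B=\lfloor e^\Delta\rfloor$. For every $(n,k,d)$ code there is a code with the same Hamming weight distribution whose generator matrix $G'$ satisfies $\delta(G')\geq\exp(-\pi^2d/B^2)$.
\end{corollary}
\begin{proof}
Multiply the columns by non-zero scalars so that a word of weight $d$ has all its entries in $\{0,1\}$. Apply Lemma \ref{lemma_Bohr} with $l=1$ and $t_1=1$, and then Lemma \ref{lemma_sandwich}.
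\end{proof}

Consequently, no bound that depends on the code only through its Hamming weight distribution can certify $\delta(G)\leq1/e$ unless $d\geq\lfloor e^\Delta\rfloor^2/\pi^2$.

\section{Large eigenvalues and random coefficients}
\label{sec_eigenvalues}

Throughout this section $\sigma,\eta\in(0,1)$ are fixed, $\Delta\to\infty$, and
\begin{align}\label{eqn_n}
(1+\eta)\Delta/\gamma_\sigma\leq n\leq3\Delta\,.
\end{align}
In particular $n\geq2(1+\eta)\Delta/\ln\Delta$. All asymptotic estimates may depend on $\sigma$ and $\eta$, but are uniform in $p$, $m$, $K$, $n$ and $\mu$, and inequalities are asserted for large $\Delta$. The coefficients $g_1,\ldots,g_n$ are independent and uniform in $\F_q$, and
\begin{align*}
\Pi(b)=\prod_{j=1}^n|\lambda(bg_j)|^2\,,\qquad b\in\F_q\,.
\end{align*}
We wish to bound $\sum_{b\neq0}\Pi(b)$. There are far too many sources for a union bound, so we need events that concern the coefficients alone and control all of $\M$. We begin with the largest term, which is the only place where the characteristic matters.

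\begin{lemma}\label{lemma_largest}
With probability $1-o(1)$, we have $\Pi(b)\leq\exp(-\Delta^\sigma)$ for all $\mu\in\M$ and all $b\neq0$.
\end{lemma}
\begin{proof}
Put $\tau=\Delta^\sigma$ and
\begin{align*}
D(x)=\sum_j\big(1-\re\chi(g_jx)\big)\,,\qquad T=\{x\neq0:D(x)\leq4\tau\}\,.
\end{align*}
Suppose that $\Pi(b)>e^{-\tau}$ for some $\mu\in\M$ and $b\neq0$, and let $Z=b(X(1)-X(2))$. Since $y\leq e^{y-1}$, taking the expectation over the source gives
\begin{align*}
\E D(Z)=\sum_j\big(1-|\lambda(bg_j)|^2\big)<\tau\,.
\end{align*}
Hence $Z\in T\cup\{0\}$ with probability at least $3/4$. Each value of $Z$ has probability at most $1/K\leq1/2$, so $|T|\geq K/4$. It therefore suffices to prove that $\E|T|=o(K)$, the expectation now being over the coefficients.

For fixed $x\neq0$, the $\chi(g_jx)$ are independent uniform $p$-th roots of unity. For such a root $\zeta$ and any $\beta>0$, the inequality $\sin\pi y\geq2y$ on $[0,1/2]$ gives
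\begin{align*}
\E e^{-\beta(1-\re\zeta)}\leq\frac1p\sum_{a\in\mathbb Z}e^{-8\beta a^2/p^2}\leq\frac1p+\frac1{\sqrt\beta}\,.
\end{align*}
Choose $\beta=\Delta^{1-\sigma}/\ln\Delta$, so that $\beta\tau=o(\Delta)$. If $p\leq\ln\Delta$, the right-hand side is $(1+o(1))/p$. Otherwise it is at most $2/\min\{p,\sqrt\beta\}$, and this minimum tends to infinity. In both cases it is at most $\exp(-(1-o(1))\gamma_\sigma)$. By Markov's inequality and \eqref{eqn_n},
\begin{align*}
\E|T|\leq q\,e^{4\beta\tau}e^{-(1-o(1))n\gamma_\sigma}\leq Ke^{-(\eta-o(1))\Delta}\,.\tag*{\qedhere}
\end{align*}
\end{proof}

To count the large terms we use the following lemma. Its proof adapts the argument of Zyablov and Pinsker \cite{ZP} for list decoding of random linear codes, in which a long list is shown to contain many independent vectors. Call a tuple $\Phi=(\Phi_1,\ldots,\Phi_n)$ of non-negative functions on $\F_q$ a \emph{test of order $R$} if each $\Phi_j$ has mean $1$ and there is a set $F\ni0$, with $|F|\leq R$, such that $\Phi_j(t)=\sum_{f\in F}\hat\Phi_j(f)\chi(ft)$ for all $j$.

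\begin{lemma}\label{lemma_count}
Let $\mathcal T$ be a finite family of tests of order $R$, chosen independently of the coefficients, and let $v\geq1$ be an integer. With probability at least $1-1/\Delta$, for all $\Phi\in\mathcal T$ and all $M>0$,
\begin{align*}
\Big|\Big\{u\in\F_q:\prod_j\Phi_j(ug_j)\geq M\Big\}\Big|\leq R^v+\big(\Delta|\mathcal T|\big)^{1/v}\frac qM\,.
\end{align*}
\end{lemma}
\begin{proof}
Given $\Phi$ and its set $F$, call $(u_1,\ldots,u_v)$ \emph{free} if $\sum_if_iu_i\neq0$ for every non-zero $(f_1,\ldots,f_v)\in F^v$. For a free tuple, expanding in characters gives $\E\prod_i\Phi_j(u_ig_j)=\hat\Phi_j(0)^v=1$. As the $g_j$ are independent,
\begin{align*}
S=\sum_{\Phi\in\mathcal T}\ \sum_{(u_i)\text{ free}}\ \prod_{i=1}^v\prod_{j=1}^n\Phi_j(u_ig_j)
\end{align*}
has expectation at most $|\mathcal T|q^v$. Thus $S\leq\Delta|\mathcal T|q^v$ with probability at least $1-1/\Delta$.

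Suppose that this holds and that the set in the statement has $V>R^v$ elements. If $u_1,\ldots,u_{i-1}$ satisfy no non-trivial relation with coefficients in $F$, then at most $R^i$ values of $u_i$ create one, namely those of the form $-f_i^{-1}\sum_{l<i}f_lu_l$. The set therefore contains at least $(V-R^v)^v$ free tuples, and $(V-R^v)^vM^v\leq S$.
\end{proof}

We apply this in two opposite ways. When the entropy is high, the tests are built from a few values of $b$ and we count values of the source. The tests are Riesz products, and the outcome is a variant of Chang's lemma \cite{Chang} for the $nr$ products $b_ig_j$, which need not themselves be dissociated. Recall that $b_1,\ldots,b_r$ are \emph{dissociated} if no non-trivial combination of them with coefficients in $\{-1,0,1\}$ vanishes.

\begin{lemma}\label{lemma_high}
Suppose that $\ln K\geq\eta\Delta/4$, and let $1\leq r\leq\sqrt\Delta$ be an integer. With probability at least $1-1/\Delta$, for all $\mu\in\M$ the set
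\begin{align*}
E_r=\Big\{b\in\F_q:\frac1n\sum_j|\lambda(bg_j)|^2\geq\frac{\ln^3\Delta}{r}\Big\}
\end{align*}
has at most $3^r$ elements.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of complex numbers of modulus at most $1/2$ whose real and imaginary parts are integer multiples of $1/\Delta$. Then $|\Gamma|\leq(\Delta+1)^2$. For dissociated $b_1,\ldots,b_r$ and any $a_{ij}\in\Gamma$, the functions
\begin{align*}
\Phi_j(t)=\prod_{i=1}^r\big(1+\re(a_{ij}\chi(b_it))\big)
\end{align*}
are positive and form a test of order $3^r$. Let $\mathcal T$ be the family of all these tests. Both $\ln q$ and $n$ are $O(\ln K)$, so
\begin{align*}
\ln|\mathcal T|\leq r\ln q+2nr\ln(\Delta+1)=O(r\ln K\ln\Delta)\,.
\end{align*}
Apply Lemma \ref{lemma_count} with $v=\lfloor(\ln K)/(3r)\rfloor\geq(\ln K)/(6r)$ and
\begin{align*}
M=nr\big(\Delta|\mathcal T|\big)^{1/v}e^\Delta\,.
\end{align*}
Then $3^{rv}\leq\sqrt K$ and $0\leq\ln M=O(\Delta+r^2\ln\Delta)=O(\Delta\ln\Delta)$. On the event of that lemma, for each test at most $\sqrt K+K/(nr)\leq2K/(nr)$ elements $x$ satisfy $\prod_j\Phi_j(xg_j)\geq M$. Under any $\mu\in\M$ they have total mass at most $2/(nr)$. The product never exceeds $e^{nr}$, so
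\begin{align}\label{eqn_log}
\sum_x\mu(x)\ln\prod_j\Phi_j(xg_j)\leq\ln M+2\,.
\end{align}

On the other hand, $\ln(1+y)\geq y-y^2$ for $|y|\leq1/2$. Writing $\lambda_{ij}=\lambda(b_ig_j)$, the left-hand side of \eqref{eqn_log} is at least
\begin{align*}
\sum_{i,j}\big(\re(a_{ij}\lambda_{ij})-|a_{ij}|^2\big)
=\sum_{i,j}\Big(\tfrac14|\lambda_{ij}|^2-\big|a_{ij}-\tfrac12\overline{\lambda_{ij}}\big|^2\Big).
\end{align*}
Choose each $a_{ij}\in\Gamma$ within $\sqrt2/\Delta$ of $\overline{\lambda_{ij}}/2$. It follows that
\begin{align*}
\sum_{i,j}|\lambda(b_ig_j)|^2=O(\Delta\ln\Delta)
\end{align*}
for all $\mu\in\M$ and all dissociated $b_1,\ldots,b_r$. If these all belonged to $E_r$, the sum would be at least $n\ln^3\Delta\geq\Delta\ln^2\Delta$, which is impossible. A maximal dissociated subset of $E_r$ thus has fewer than $r$ elements, and every element of $E_r$ is a combination of them with coefficients in $\{-1,0,1\}$.
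\end{proof}

When the entropy is low, the tests are built from a few values of the source and we count values of $b$. Replacing $\mu$ by a small sample is the empirical method of Maurey \cite{Pisier}.

\begin{lemma}\label{lemma_low}
Suppose that $\ln K<\eta\Delta/4$, and put $J=\min\{K,\Delta^{(1-\sigma)/2}\}$. Let $(\xi,L)$ be either of the pairs
\begin{align*}
\big((\ln\Delta)^{-2},\ \lceil\ln\Delta\rceil\big)\,,\qquad\big((J\ln\Delta)^{-1},\ 1\big)\,.
\end{align*}
With probability at least $1-1/\Delta$, for all $\mu\in\M$ and all $y>0$,
\begin{align*}
\big|\{b\in\F_q:\Pi(b)\geq y\}\big|\leq\exp\big(\xi^{-2}\ln^5\Delta\big)+e^{-\eta\Delta/2}y^{-L}\,.
\end{align*}
\end{lemma}
\begin{proof}
Here $\ln q\leq(1+\eta/4)\Delta$, and $J^n\geq e^{(1+\eta)\Delta}$ because $\gamma_\sigma\leq\ln J$. For both pairs, $\xi L=o(1)$ and $(4\xi)^L=o(1/J)$.

Let $s=\lceil12\xi^{-2}\ln\Delta\rceil$, which is at most $\Delta$. For $\mathbf x\in(\F_q)^s$ define
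\begin{align*}
\lambda_{\mathbf x}(t)=\frac1s\sum_{l=1}^s\chi(tx_l)\,,\qquad
\Psi_{\mathbf x}(t)=\big(|\lambda_{\mathbf x}(t)|^2+2\xi\big)^L\,,
\end{align*}
and let $m_{\mathbf x}>0$ be the mean of $\Psi_{\mathbf x}$ over $\F_q$. The frequencies of $\Psi_{\mathbf x}$ are sums of $L$ differences $x_l-x_{l'}$, so $n$ copies of $\Psi_{\mathbf x}/m_{\mathbf x}$ form a test of order $R=s^{2L}$. Apply Lemma \ref{lemma_count} to these at most $q^s$ tests with $v=s\lceil\ln\Delta\rceil$. We have
\begin{align}\label{eqn_params}
\ln R^v=O(\xi^{-2}\ln^4\Delta)\,,\qquad\big(\Delta|\mathcal T|\big)^{1/v}=e^{o(\Delta)}\,.
\end{align}

Fix coefficients for which the conclusion of Lemma \ref{lemma_count} holds. Fix also $\mu\in\M$ and $y>0$, and let $A=\{b:\Pi(b)\geq y\}$. Draw $x_1,\ldots,x_s$ independently from $\mu$, and call $t$ \emph{inaccurate} if $|\lambda_{\mathbf x}(t)-\lambda(t)|>\xi$. By Hoeffding's inequality \cite{Hoeffding}, applied to the real and imaginary parts, each $t$ is inaccurate with probability at most $4e^{-s\xi^2/4}\leq4\Delta^{-3}$. By Markov's inequality, each of the following fails with probability at most $1/4$:
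\begin{enumerate}
\item[(i)] the proportion of inaccurate $t\in\F_q$ is at most $16\Delta^{-3}$;
\item[(ii)] for at least half of the $b\in A$, none of $bg_1,\ldots,bg_n$ is inaccurate.
\end{enumerate}
Choose $\mathbf x$ satisfying both.

If $t$ is not inaccurate, then $|\lambda_{\mathbf x}(t)|^2$ and $|\lambda(t)|^2$ differ by at most $2\xi$. Using the convexity of $z\mapsto(z+4\xi)^L$ on $[0,1]$, we obtain
\begin{align*}
|\lambda(t)|^{2L}\leq\Psi_{\mathbf x}(t)\leq(1+4\xi)^L|\lambda(t)|^2+(4\xi)^L\,.
\end{align*}
At every $t$ we have $\Psi_{\mathbf x}(t)\leq(1+4\xi)^L$. Hence (i) and \eqref{eqn_Parseval} give
\begin{align*}
m_{\mathbf x}\leq(1+4\xi)^L\big(K^{-1}+16\Delta^{-3}\big)+(4\xi)^L\leq\frac{1+o(1)}{J}\,,
\end{align*}
and since $n\leq3\Delta$ it follows that $m_{\mathbf x}^n\leq e^{-(1+\eta-o(1))\Delta}$. By (ii), at least half of the $b\in A$ satisfy $\prod_j\Psi_{\mathbf x}(bg_j)\geq y^L$. Taking $M=y^L/m_{\mathbf x}^n$ in Lemma \ref{lemma_count},
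\begin{align*}
|A|/2\leq R^v+e^{o(\Delta)}q\,m_{\mathbf x}^n\,y^{-L}\leq R^v+e^{-(3\eta/4-o(1))\Delta}y^{-L}\,.
\end{align*}
The claim follows from \eqref{eqn_params}.
\end{proof}

\section{Fourier bound on random generator matrices}
\label{sec_upper}

We can now add up the eigenvalues. In both ranges of entropy there are very few terms near the maximum, somewhat more of intermediate size, and a remainder that is negligible in total.

\begin{theorem}\label{thm_upper}
Fix $\sigma,\eta\in(0,1)$, let $n$ satisfy \eqref{eqn_n}, and let $g_1,\ldots,g_n$ be independent and uniform in $\F_q$. With probability $1-o(1)$ as $\Delta\to\infty$, uniformly in $q$, $K$ and $n$,
\begin{align*}
\sup_{\mu\in\M}\ \sum_{b\neq0}\ \prod_{j=1}^n|\lambda(bg_j)|^2\leq\exp(-\Delta^\sigma/2)\,.
\end{align*}
\end{theorem}
\begin{proof}
Assume the conclusion of Lemma \ref{lemma_largest} and that $g_1\neq0$.

Suppose first that $\ln K\geq\eta\Delta/4$. Assume the conclusion of Lemma \ref{lemma_high} for $r_1=\lceil2\ln^3\Delta\rceil$ and $r_2=\lfloor\sqrt\Delta\rfloor$, and put $\theta=(\ln^3\Delta)/r_2$. By the inequality of arithmetic and geometric means, $\Pi(b)\leq2^{-n}$ for $b\notin E_{r_1}$. The same inequality, applied to the last $n-1$ factors, gives $\Pi(b)\leq|\lambda(bg_1)|^2(2\theta)^{n-1}$ for $b\notin E_{r_2}$. Using \eqref{eqn_Parseval},
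\begin{align*}
\sum_{b\neq0}\Pi(b)\leq3^{r_1}e^{-\Delta^\sigma}+3^{r_2}2^{-n}+e^\Delta(2\theta)^{n-1}\,.
\end{align*}
Now $n\geq2(1+\eta)\Delta/\ln\Delta$ and $2\theta=\Delta^{-1/2+o(1)}$. The second term is therefore $e^{-\Omega(\Delta/\ln\Delta)}$ and the third is at most $e^{-(\eta-o(1))\Delta}$. As $r_1=o(\Delta^\sigma)$, the claim follows.

Suppose next that $\ln K<\eta\Delta/4$, and assume the conclusion of Lemma \ref{lemma_low} for both pairs. Put $V(y)=|\{b:\Pi(b)\geq y\}|$ and $y_1=\exp(-\Delta/\ln^2\Delta)$. The first pair gives $V(y_1)\leq\exp(\ln^9\Delta)+1$, because $y_1^{-L}=e^{o(\Delta)}$. The second gives
\begin{align*}
V(y)\leq V_0+e^{-\eta\Delta/2}/y\,,\qquad V_0=\exp\big(\Delta^{1-\sigma}\ln^7\Delta\big)\,.
\end{align*}
Using the trivial bound $V(y)\leq q$ for $y<q^{-2}$,
\begin{align*}
\sum_{b:\,\Pi(b)<y_1}\Pi(b)\leq\int_0^{y_1}V(y)\,dy
\leq\frac1q+y_1V_0+2e^{-\eta\Delta/2}\ln q\,,
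\end{align*}
which is $e^{-\Omega(\Delta/\ln^2\Delta)}$. The remaining non-zero $b$ contribute at most $V(y_1)e^{-\Delta^\sigma}$, and the claim follows again.
\end{proof}

Together with Section \ref{sec_lower}, this gives the main result.

\begin{theorem}\label{thm_main}
Fix $\sigma\in[0,1)$. As $\Delta\to\infty$, uniformly over prime powers $q=p^m$ and integers $2\leq K\leq q$,
\begin{align*}
N_\sigma=(1+o(1))\,\frac{\Delta}{\min\left\{\ln K,\ \ln p,\ \frac{1-\sigma}{2}\ln\Delta\right\}}\,.
\end{align*}
For each fixed $\eta\in(0,1)$, a uniformly random row $G$ of length $\lceil(1+\eta)\Delta/\gamma_\sigma\rceil$ has $\delta(G)\leq\exp(-\Delta^\sigma)$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm_lower}, since $d\leq n$ and $\ln\min\{K,p,B\}=(1+o(1))\gamma_\sigma$.

For the upper bound, let $n=\lceil(1+\eta)\Delta/\gamma_\sigma\rceil$. This is at most $3\Delta$, because $\gamma_\sigma\geq\ln2$ for large $\Delta$. Choose $\sigma'\in(\sigma,1)$ with $(1+\eta)(1-\sigma')\geq(1+\eta/2)(1-\sigma)$. Since $\gamma_{\sigma'}\geq\gamma_\sigma(1-\sigma')/(1-\sigma)$, condition \eqref{eqn_n} holds with $\sigma'$ and $\eta/2$ in place of $\sigma$ and $\eta$. Theorem \ref{thm_upper} and Lemma \ref{lemma_sandwich} then give, with probability $1-o(1)$,
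\begin{align}\label{eqn_slack}
\delta(G)\leq\exp(-\Delta^{\sigma'}/4)\leq\exp(-\Delta^\sigma)\,.
\end{align}
\end{proof}

The proof shows that the $\ell_2$ bound \eqref{eqn_sandwich} certifies the optimal length. The bound of \cite{TMS} loses at most a factor of two, in contrast with the exponential loss in Corollary \ref{cor_Hamming}.

\begin{corollary}\label{cor_TMS}
Fix $\sigma\in[0,1)$. As $\Delta\to\infty$, there is a row of length at most $(2+o(1))N_\sigma$ for which the right-hand side of \eqref{eqn_TMS} is at most $\exp(-\Delta^\sigma)$ for all $\mu\in\M$.
\end{corollary}
\begin{proof}
Repeat each coefficient of the row in the preceding proof twice. The sum in \eqref{eqn_TMS} becomes $\sum_{b\neq0}\Pi(b)\leq\exp(-\Delta^{\sigma'}/2)$. Now let $\eta$ tend to zero.
\end{proof}

For several output symbols, the same formula gives the minimum distance that is needed.

\begin{corollary}\label{cor_distance}
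Fix $\sigma\in[0,1)$ and let $1\leq k\leq\exp(\Delta^\sigma)$. As $\Delta\to\infty$, the least minimum distance of a $k$-dimensional code with $\delta(G)\leq\exp(-\Delta^\sigma)$ is $(1+o(1))\Delta/\gamma_\sigma$.
\end{corollary}
\begin{proof}
Theorem \ref{thm_lower} gives the lower bound. For the upper bound take the direct sum of $k$ copies of the row in \eqref{eqn_slack}. Its minimum distance is at most the length of the row. Its outputs are independent, so its error is at most $k\exp(-\Delta^{\sigma'}/4)\leq\exp(-\Delta^\sigma)$.
\end{proof}

Over prime fields we can describe the best error on either side of the threshold.

\begin{corollary}\label{cor_prime}
Let $q=p$ be prime and $K\geq\sqrt\Delta$. Fix $a>0$, and let $\delta^*$ be the least value of $\delta(G)$ over rows of length $n=\lfloor a\Delta/\ln\Delta\rfloor$. As $\Delta\to\infty$,
\begin{align*}
\delta^*\to2\quad\text{if }a<2\,,\qquad\qquad
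\delta^*=\exp\big(-\Delta^{1-2/a+o(1)}\big)\quad\text{if }a>2\,.
\end{align*}
\end{corollary}
\begin{proof}
Since $p\geq e^\Delta$, Theorem \ref{thm_main} gives $N_\sigma\sim2\Delta/((1-\sigma)\ln\Delta)$. For $a>2$ and large $\Delta$, we thus have $N_\sigma\leq n$ for each fixed $\sigma<1-2/a$, and $N_\sigma>n$ for each fixed $\sigma>1-2/a$. A shorter row can be padded with zeros, so the second claim follows.

For $a<2$, apply Lemma \ref{lemma_Bohr} to the entries of any row, with $B=\lceil\sqrt\Delta\rceil$. Then $\chi(Y)=e^{\mathrm{i}\Theta}$, where $\Theta$ is a sum of $n$ independent variables, each confined to an interval of length $2\pi/B$. Its variance is at most $\pi^2n/B^2=o(1)$. By Chebyshev's inequality, $\chi(Y)$ lies in some fixed arc of angle $o(1)$ with probability $1-o(1)$. The variable $\chi(U)$ lies there with probability $o(1)$.
\end{proof}

\section{Non-linear maps}
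\label{sec_nonlinear}

The terms $\ln p$ and $\frac{1-\sigma}{2}\ln\Delta$ in \eqref{eqn_main} are a cost of linearity, as the well-known map $Y=X(1)X(2)+X(3)$ used in \cite{BIW} shows. For $b\neq0$ the matrix $(\chi(bxx'))_{x,x'}$ has operator norm $\sqrt q$, so $|\E\chi(bX(1)X(2))|\leq\sqrt q/K$. With \eqref{eqn_Parseval}, the argument of Lemma \ref{lemma_sandwich} gives $\delta_Y\leq qK^{-3/2}$. For $q=p$ large and $K=\lceil p^{0.7}\rceil$, three samples therefore suffice for this map. By Theorem \ref{thm_main}, the best linear form needs $(0.6+o(1))\ln p/\ln\ln p$ samples to reach error $1/e$.

\section{Conclusions}

For i.i.d.\ sources with a known bound on their min-entropy, we have found the asymptotic length of the shortest linear conditioner with one output symbol, as the deficiency $\Delta$ grows and for errors $\exp(-\Delta^\sigma)$ with $\sigma\in[0,1)$ fixed. Measured by this length, the complete weight enumerator bound of \cite{TMS} is exponentially better than any bound based on Hamming weights, and no other bound can improve on it by more than a factor $2+o(1)$. The estimates are asymptotic and the coefficients are not explicit. For $k>1$ we have determined the minimum distance required, in the range of Corollary \ref{cor_distance}, but the optimal length remains open in general.

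\end{document}
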